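\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\title{Certified inner and outer Bayesian confidence regions
by randomised maximum-a-posteriori estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
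Pereyra showed that the highest-posterior-density region of a log-concave
posterior on $\R^n$ lies inside an explicit set determined by the
maximum-a-posteriori (MAP) estimate. The threshold of that set can be too large
by an amount of order $n$. This paper constructs a smaller outer region,
together with an inner region, by solving a sequence of randomly perturbed MAP
problems. With any prescribed probability $1-\delta$ the two regions enclose
the exact one. This guarantee uses only log-concavity, allows hard constraints,
and holds for every step size. The expected gap between the two thresholds can
be made $O(\sqrt n)$ for every log-concave posterior. A gap of
$O(\eps n+\sqrt n)$ is reached with a number of convex problems that depends on
$\eps$, $\delta$ and a ratio of two length scales, and not otherwise on $n$. We
also prove that randomisation is necessary: even on the standard Gaussian, a
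deterministic method with the same access to the model needs exponentially many
queries to improve the leading term of Pereyra's threshold. The main tool is a
coupling of the proximal Langevin iteration with a stationary diffusion that
runs at a slightly different speed.
\end{abstract}

\section{Introduction}\label{sec:intro}

A large part of mathematical imaging consists of minimising a convex function
that combines a data-fidelity term, a regulariser and constraints. In Bayesian
terms this function is a negative log-posterior and its minimiser is the
maximum-a-posteriori (MAP) estimate. Its sublevel sets are the
highest-posterior-density (HPD) credible regions. To quantify the uncertainty
in a reconstruction it is therefore enough to know one number, the level at
which the sublevel set has the required probability. That number is defined by
an integral in dimension $n$, where $n$ is the number of pixels.

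Pereyra \cite{Pereyra2017} proved that the level exceeds the minimum by at most
$n+4\sqrt{n\log(3/\alpha)}$, where $1-\alpha$ is the credibility. This outer
bound costs nothing once the MAP estimate is known, and it underlies a range of
hypothesis tests for imaging \cite{Cai2018,Repetti2019,Liaudat2023}. The
optimal concentration inequalities of Fradelizi, Madiman and Wang \cite{FMW}
reduce the term of order $\sqrt n$. The leading term $n$ is exact for Laplace
posteriors, so no universal threshold can reduce it. It is twice the correct
value for a Gaussian, and the discrepancy is greater for lighter tails. The
conclusion of \cite{Pereyra2017} asks for inner bounds, and for an efficient way
of approximating the posterior mean of the objective so as to remove this error.

This paper answers both questions for the whole log-concave class. We solve a
sequence of MAP problems with randomly centred quadratic penalties, and read off
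from the solutions an interval that contains the exact level with probability
$1-\delta$ (Theorem \ref{thm:main}). The interval is computed from observed
quantities and involves no smoothness or mixing constants. The resulting outer
region is never larger than that of \cite{Pereyra2017}. The error of order $n$
becomes $O(\eps n+\sqrt n)$ after a number of problems that is independent of
$n$ when the conditioning of the posterior is bounded, and $O(\sqrt n)$ for
every posterior after sufficiently many (Theorem \ref{thm:error} and Corollary
\ref{cor:rates}). Deterministic methods cannot achieve this at subexponential
cost (Theorem \ref{thm:det}).

Section \ref{sec:bayes} fixes notation and recalls the known bounds. Section
\ref{sec:method} presents the regions, analyses their error, proves the lower
bound and discusses related work. Section \ref{sec:examples} applies the results
to two families of models, and Section \ref{sec:conclusion} concludes.

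\section{Bayesian uncertainty quantification}\label{sec:bayes}

Fix an observation $y$, and suppose that the posterior law $\mu$ of the unknown
$x\in\R^n$ has density
\[
p(x)=p(x|y)\propto\exp\{-g(x)\},
\]
where $g:\R^n\to(-\infty,+\infty]$ is convex and lower semicontinuous and
$0<\int e^{-g}<\infty$. Every log-concave density has such a version. Then
$g(x)\ge c|x|-c'$ for some $c,c'>0$, where $|\cdot|$ is the Euclidean norm, and
$g$ has a minimiser $\hat x$, the MAP estimate. Let $Z\sim\mu$ and
$\cE=\E g(Z)$. For $\alpha\in(0,1)$ the HPD region is
\[
C^*_\alpha=\{x:g(x)\le\gamma_\alpha\},\qquad
\gamma_\alpha=\inf\{\gamma:\Prob[g(Z)\le\gamma]\ge1-\alpha\}.
\]
Theorem 3.1 of \cite{Pereyra2017} states that, for $4e^{-n/3}<\alpha<1$,
\begin{equation}\label{eq:pereyra}
C^*_\alpha\subseteq\tilde C_\alpha
=\bigl\{x:g(x)\le g(\hat x)+n+4\sqrt{n\log(3/\alpha)}\bigr\}.
\end{equation}
Its proof rests on work of Bobkov and Madiman \cite{BM1,BM2}. We use the
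following sharper form, taken from \cite[Theorem 2.3, Corollaries 4.4 and
4.5]{FMW}. The variance bound is due to Nguyen and to Wang.

\begin{lemma}\label{lem:fmw}
We have $g(\hat x)\le\cE\le g(\hat x)+n$ and $\Var\,g(Z)\le n$. For $t>0$,
\[
\Prob[\pm(g(Z)-\cE)\ge nt]\le e^{-n\varphi(\pm t)},
\]
where $\varphi(t)=t-\log(1+t)$ for $t>-1$ and $\varphi(t)=\infty$ otherwise.
\end{lemma}

Put $u_\alpha=\sqrt{2n\log(1/\alpha)}+\log(1/\alpha)$ and
$l_\alpha=\sqrt{2n\log(1/(1-\alpha))}$. Since $\varphi(\sqrt{2t}+t)\ge t$ and
$\varphi(-t)\ge t^2/2$ for $t\ge0$, the lemma gives
\begin{equation}\label{eq:quantile}
\cE-l_\alpha\le\gamma_\alpha\le\cE+u_\alpha\le g(\hat x)+n+u_\alpha .
\end{equation}
The error of order $n$ comes entirely from the last inequality. Our task is thus
to locate $\cE$ in the interval $[g(\hat x),g(\hat x)+n]$.

\section{Enclosing HPD regions by convex optimisation}\label{sec:method}

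\subsection{Proposed approximation}

The method refines a crude credible set. Call $\cP$ a \emph{pilot region} if it
is compact and convex, contains $\hat x$, and has $\mu(\cP)\ge0.95$. One is
always available, since by \eqref{eq:quantile} with $\alpha=e^{-3}$ we may take
\begin{equation}\label{eq:pilot}
\cP=\{x:g(x)\le g(\hat x)+n+\sqrt{6n}+3\}.
\end{equation}
A bounded constraint set of the model is another choice. If it is known that
$\E|Z-\hat x|^2\le D_0^2$, the ball of radius $\sqrt{20}\,D_0$ about $\hat x$ is
a third.

Fix a step size $h>0$, a number $\eps\in(0,\tfrac12]$ and an integer
$K\ge\eps^{-2}$, and let $T=Kh$. A \emph{run} draws independent vectors
$\eta_1,\dots,\eta_K\sim\mathcal N(0,2hI)$ and $G\sim\mathcal N(0,I)$, sets
$X_0=\hat x$, and solves the penalised MAP problems
\begin{equation}\label{eq:chain}
X_k=\prox_{hg}(X_{k-1}+\eta_k)
=\argmin_x\Bigl\{g(x)+\frac{|x-X_{k-1}-\eta_k|^2}{2h}\Bigr\},
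\qquad k=1,\dots,K.
\end{equation}
This is the proximal Langevin iteration \cite{Pereyra2016,Bernton2018}. With the
residuals $\rho_k=X_{k-1}+\eta_k-X_k$, the run records
\begin{align*}
A&=\frac1K\sum_{k=1}^K g(X_k), &
B&=\frac1T\Bigl\{\max_{z\in\cP}\ip{X_K-\hat x}{z-\hat x}
   -\frac12|X_K-\hat x|^2\Bigr\},\\
S&=\frac1T\sum_{k=1}^K\ip{\rho_k}{\eta_k}, &
W&=\max_{z\in\cP}\ip{G}{z-\hat x},
\end{align*}
and, with $s_+=\max(s,0)$,
\[
\Delta=\frac{n\eps^2+S_++B_+}{\eps(2-\eps)} .
\]
Here $A$ estimates $\cE$ and $\Delta$ allows for its bias. The statistic $S$
detects a step that is too long: by Stein's identity \cite{Stein1981},
$\E S/2$ is $n$ minus the average number of degrees of freedom of the proximal
map. The statistic $B$ detects a run that is too short.

Given $\delta\in(0,1)$, perform $N=\lceil4\log(3/\delta)\rceil$ independent
runs, indexed by $j$. This takes $N(K+2)$ convex optimisations. Set
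$M=11\sqrt n+3T^{-1/2}\max_jW_j$ and
\begin{align*}
\gamma^+_\alpha&=\min\bigl\{g(\hat x)+n,\ \max_j(A_j+\Delta_j)+M\bigr\}
   +u_\alpha,\\
\gamma^-_\alpha&=\max\bigl\{g(\hat x),\ \min_j(A_j-\Delta_j)-M\bigr\}
   -l_\alpha .
\end{align*}
The proposed regions are $C^\pm_\alpha=\{x:g(x)\le\gamma^\pm_\alpha\}$.

\begin{theorem}\label{thm:main}
For every log-concave posterior, every pilot region and all $h,\eps,K,\delta$ as
above, with probability at least $1-\delta$ over the simulated noise,
\[
C^-_\alpha\subseteq C^*_\alpha\subseteq C^+_\alpha
\quad\text{and}\quad
\gamma^-_\alpha\le\gamma_\alpha\le\gamma^+_\alpha
\qquad\text{for all }\alpha\in(0,1).
\]
For every realisation of the noise we have
$\gamma^+_\alpha\le g(\hat x)+n+u_\alpha$, and
$C^+_\alpha\subseteq\tilde C_\alpha$ whenever $\alpha>4e^{-n/3}$.
\end{theorem}

The proof compares \eqref{eq:chain} with a stationary Langevin diffusion driven
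by the same noise but run at speed $\theta^2$. At equal speeds the values of $g$
cancel from the comparison. For $\theta=1\pm\eps$ a multiple of $A-\cE$ of order
$\eps$ remains, whereas the mismatch between the noises costs only $n\eps^2$.

In the proofs of Theorems \ref{thm:main} and \ref{thm:error} we assume, by
translation, that $\hat x=0$ and $g(0)=0$. We write $\|\cdot\|_2$ for the $L^2$
norm of a random variable, and
\[
\varrho=\max_{z\in\cP}|z-\hat x|,\qquad D^2=\E|Z-\hat x|^2 .
\]
Neither number needs to be known. The first lemma describes the stationary
process in a form that makes sense for non-smooth $g$.

\begin{lemma}\label{lem:coupling}
For each $\theta>0$ there are random vectors $Z_0,\dots,Z_K,\eta_1,\dots,\eta_K$
and a random variable $F$, on a common probability space, such that:
\begin{itemize}
\item[(i)] each $Z_k$ has law $\mu$, and $(Z_0,Z_K)$ has the same law as
$(Z_K,Z_0)$;
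\item[(ii)] $\eta_k\sim\mathcal N(0,2hI)$ is independent of
$(Z_0,\dots,Z_{k-1},\eta_1,\dots,\eta_{k-1})$;
\item[(iii)] $\E F=0$ and $\|F\|_2\le2\sqrt{2n/K}$;
\item[(iv)] almost surely, for all $x_1,\dots,x_K\in\R^n$ simultaneously,
\begin{multline*}
\theta^2h\sum_{k=1}^K\{g(Z_{k-1})-g(x_k)\}\le\theta^2T(n+F)\\
+\sum_{k=1}^K\Bigl\{\tfrac12|Z_{k-1}-x_k|^2-\tfrac12|Z_k-x_k|^2
+\theta\ip{Z_{k-1}-x_k}{\eta_k}\Bigr\}.
\end{multline*}
\end{itemize}
\end{lemma}

\begin{proof}
Suppose first that $g$ has a Lipschitz gradient. Let $\beta$ be a Brownian
motion, let $L_0\sim\mu$ be independent of it, and solve
\[
\mathrm dL_t=-\theta^2\nabla g(L_t)\dd t+\sqrt2\,\theta\dd\beta_t .
\]
This process is stationary and reversible, with Dirichlet form
$\theta^2\int|\nabla f|^2\dd\mu$ \cite{BGL}. Put $Z_k=L_{kh}$,
$\eta_k=\sqrt2(\beta_{kh}-\beta_{(k-1)h})$ and $I_k=[(k-1)h,kh]$. Then (i) and
(ii) hold. For fixed $x$, It\^o's formula gives
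\begin{multline*}
\theta^2\int_{I_k}\ip{\nabla g(L_t)}{L_t-x}\dd t
=\tfrac12|Z_{k-1}-x|^2-\tfrac12|Z_k-x|^2+\theta\ip{Z_{k-1}-x}{\eta_k}\\
+\theta^2nh+\sqrt2\,\theta\int_{I_k}\ip{L_t-Z_{k-1}}{\mathrm d\beta_t}.
\end{multline*}
Both sides are affine in $x$, so almost surely this holds for all $x$. By
convexity the integrand on the left is at least $g(L_t)-g(x)$. Hence (iv) holds
with $F=F_1+F_2$, where
\begin{gather*}
F_1=\frac1K\sum_kU_k,\qquad U_k=g(Z_{k-1})-\frac1h\int_{I_k}g(L_t)\dd t,\\
F_2=\frac{\sqrt2}{\theta T}\sum_k\int_{I_k}\ip{L_t-Z_{k-1}}{\mathrm d\beta_t}.
\end{gather*}
Both have mean zero. By the spectral theorem,
$\Cov(g(L_s),g(L_t))=\int e^{-u|t-s|}\nu(\mathrm du)$ for a positive measure
$\nu$ on $[0,\infty)$ of total mass $\Var\,g(Z)\le n$. These covariances are
non-negative, so $\Var\,U_k\le2n$. For $k<l$,
\[
\Cov(U_k,U_l)=\int e^{-u(l-k)h}
\Bigl(1-\frac1h\int_0^he^{us}\dd s\Bigr)
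\Bigl(1-\frac1h\int_0^he^{-us}\dd s\Bigr)\nu(\mathrm du)\le0 .
\]
Thus $\E F_1^2\le2n/K$. The spectral theorem for the coordinate functions,
together with $1-e^{-u}\le u$, gives $\E|L_t-L_s|^2\le2n\theta^2|t-s|$. By the
It\^o isometry, $\E F_2^2\le2(\theta T)^{-2}Kn\theta^2h^2=2n/K$. This proves
(iii).

For general $g$, apply the construction to the Moreau envelopes
$g_m(x)=\min_z\{g(z)+m|x-z|^2/2\}$, $m\ge1$. They are convex, have Lipschitz
gradients and increase to $g$, and $e^{-g_1}$ is integrable. The associated
probability measures therefore converge to $\mu$ in total variation. The joint
laws of $(Z_0,\dots,Z_K,\eta_1,\dots,\eta_K,F)$ are tight, and we take a weak
limit point. Properties (i)--(iii) pass to the limit; the mean of $F$ does so
because of the uniform $L^2$ bound.

Fix $m_0$. For $m\ge m_0$ we have $g_{m_0}\le g_m\le g$, so (iv) for $g_m$
implies the same inequality with $g_{m_0}(Z_{k-1})-g(x_k)$ in the sum on the
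left. Since $g_{m_0}$ is continuous, requiring this for all $x_1,\dots,x_K$
defines a closed set, which therefore has full measure under the limit law.
Letting $m_0\to\infty$ proves (iv).
\end{proof}

\begin{lemma}\label{lem:moments}
We have $\E|X_k|^2\le2nhk$, $\sum_k\E|\rho_k|^2\le2nT$ and
$D^2\le\frac98\varrho^2$.
\end{lemma}

\begin{proof}
The optimality condition for \eqref{eq:chain} is
\begin{equation}\label{eq:subgrad}
hg(z)\ge hg(X_k)+\ip{\rho_k}{z-X_k}\qquad(z\in\R^n).
\end{equation}
Taking $z=0$ gives $\ip{\rho_k}{X_k}\ge hg(X_k)\ge0$. Hence
\[
\E|X_k|^2+\E|\rho_k|^2\le\E|X_{k-1}+\eta_k|^2=\E|X_{k-1}|^2+2nh,
\]
and summation proves the first two claims. It also follows that $g(X_k)$ is
integrable. Borell's lemma \cite{Borell}, applied to the ball of radius
$\varrho$, which has mass at least $19/20$, states that
$\Prob[|Z|>t\varrho]\le19^{-(t+1)/2}$ for $t\ge1$. With $c=\frac12\log19$,
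\[
\frac{D^2}{\varrho^2}\le1+\int_1^\infty2t\,19^{-(t+1)/2}\dd t
=1+\frac2{19}\Bigl(\frac1c+\frac1{c^2}\Bigr)<\frac98 .\qedhere
\]
\end{proof}

Now drive \eqref{eq:chain} with the vectors $\eta_k$ of Lemma
\ref{lem:coupling}. By (ii), $(A,S,B)$ has its correct law for every $\theta$.
Define
\begin{gather*}
Q=\frac1{2T}\sum_k|\rho_k|^2,\qquad
b=\frac{|Z_0|^2-|X_K-Z_K|^2}{2T},\\
\Gamma=\frac1T\sum_k
\bigl\{hg(Z_{k-1})-hg(X_k)-\ip{\rho_k}{Z_{k-1}-X_k}\bigr\}.
\end{gather*}
By \eqref{eq:subgrad}, $\Gamma\ge0$.

\begin{lemma}\label{lem:key}
For each $\theta>0$ there is a random variable $\xi_\theta$ of mean zero such
that, almost surely,
\begin{equation}\label{eq:key}
(1-\theta^2)(A-\cE)+\Gamma+Q\le n(1-\theta)^2+\theta S+b+\xi_\theta .
\end{equation}
In the coupling with $\theta=1\mp\eps$, it follows that
\begin{equation}\label{eq:twosided}
\pm(A-\cE)\le\frac{n\eps^2+S_++b_+}{\eps(2-\eps)}+\zeta,
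\end{equation}
where $\E\zeta=0$ and $\|\zeta\|_2\le\omega:=\frac{11}2\sqrt n+\varrho/\sqrt T$.
\end{lemma}

\begin{proof}
Since $X_k-X_{k-1}=\eta_k-\rho_k$, expanding a square gives
\begin{multline*}
\ip{\rho_k}{X_k-Z_{k-1}}=\ip{\eta_k}{X_k-Z_{k-1}}
-\tfrac12|\eta_k-\rho_k|^2\\
+\tfrac12|X_{k-1}-Z_{k-1}|^2-\tfrac12|X_k-Z_{k-1}|^2 .
\end{multline*}
The left sides sum to $T(A-\bar g+\Gamma)$, where
$\bar g=K^{-1}\sum_kg(Z_{k-1})$. Add Lemma \ref{lem:coupling}(iv) with
$x_k=X_k$. The squared distances telescope to $Tb$, and we obtain
\begin{multline*}
T\{(1-\theta^2)(A-\bar g)+\Gamma\}\le Tb+\theta^2T(n+F)\\
+\sum_k\Bigl\{(1-\theta)\ip{\eta_k}{X_k-Z_{k-1}}
-\tfrac12|\eta_k-\rho_k|^2\Bigr\}.
\end{multline*}
The $k$th term of the last sum equals
\[
(1-\theta)\ip{\eta_k}{X_{k-1}-Z_{k-1}}+(\tfrac12-\theta)|\eta_k|^2
+\theta\ip{\rho_k}{\eta_k}-\tfrac12|\rho_k|^2 .
\]
As $\theta^2n+(1-2\theta)n=n(1-\theta)^2$, this proves \eqref{eq:key} with
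\begin{multline*}
\xi_\theta=(1-\theta^2)(\bar g-\cE)+\theta^2F
+\frac{1-2\theta}{2T}\sum_k(|\eta_k|^2-2nh)\\
+\frac{1-\theta}T\sum_k\ip{\eta_k}{X_{k-1}-Z_{k-1}} .
\end{multline*}
The four terms are centred; the last is a sum of martingale differences by
Lemma \ref{lem:coupling}(ii). By Lemmas \ref{lem:fmw}, \ref{lem:coupling} and
\ref{lem:moments}, their $L^2$ norms are at most
\[
|1-\theta^2|\sqrt n,\quad 2\theta^2\sqrt{2n/K},\quad
|1-2\theta|\sqrt{2n/K},\quad |1-\theta|\bigl(\sqrt{2n}+D\sqrt{2/T}\bigr).
\]
Let $\theta=1\mp\eps\in[\frac12,\frac32]$ and $\zeta=\xi_\theta/|1-\theta^2|$.
Using $|1-\theta^2|=\eps(1+\theta)$, $K^{-1/2}\le\eps$ and
$\sqrt2D\le\frac32\varrho$, we find
\[
\|\zeta\|_2\le(1+2\sqrt2\,\theta)\sqrt n+\frac{\sqrt2\,D}{(1+\theta)\sqrt T}
\le\omega .
\]
To obtain \eqref{eq:twosided}, drop $\Gamma+Q\ge0$ from \eqref{eq:key}, divide
by $\eps(1+\theta)$, and use $\max(1,\theta)/(1+\theta)\le1/(2-\eps)$.
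\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix a sign in \eqref{eq:twosided}. The event $|Z_0|\le|Z_K|$ has probability at
least $1/2$ by Lemma \ref{lem:coupling}(i). The event $Z_K\notin\cP$ has
probability at most $1/20$, and Cantelli's inequality gives
$\Prob[\zeta>2\omega]\le1/5$. When $|Z_0|\le|Z_K|$ and $Z_K\in\cP$,
\[
Tb=\tfrac12(|Z_0|^2-|Z_K|^2)+\ip{X_K}{Z_K}-\tfrac12|X_K|^2\le TB .
\]
Therefore, for each sign,
\[
\Prob[\pm(A-\cE)\le\Delta+2\omega]\ge\tfrac12-\tfrac1{20}-\tfrac15=\tfrac14 .
\]
These two events involve only the run, and no longer the coupling. Next, choose
$z^*\in\cP$ with $|z^*|=\varrho$. Since $W\ge\ip G{z^*}$, and a standard normal
variable exceeds $2/3$ with probability greater than $1/4$, we also have
$\Prob[3W\ge2\varrho]\ge1/4$.

With probability at least $1-3(3/4)^N\ge1-\delta$, each of these three events
occurs in at least one run. In that case $M\ge2\omega$ and
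\[
\min_j(A_j-\Delta_j)-M\le\cE\le\max_j(A_j+\Delta_j)+M .
\]
Together with $0\le\cE\le n$ and \eqref{eq:quantile}, this gives
$\gamma^-_\alpha\le\gamma_\alpha\le\gamma^+_\alpha$ for all $\alpha$.

The bound $\gamma^+_\alpha\le n+u_\alpha$ holds by definition. If
$\alpha>4e^{-n/3}$ then $\log(1/\alpha)<n/3$, so
$u_\alpha\le2\sqrt{n\log(1/\alpha)}$ and $C^+_\alpha\subseteq\tilde C_\alpha$.
\end{proof}

A poor choice of $(h,\eps,K)$ widens the interval but does not invalidate it.
One may therefore try a sequence of settings, with failure probabilities summing
to $\delta$, and stop when the observed gap is small enough. One may also
replace $\gamma^+_\alpha$ by its minimum with any deterministic upper bound on
$\gamma_\alpha$.

\subsection{Approximation error analysis}

On the event of Theorem \ref{thm:main}, the gap
$\gamma^+_\alpha-\gamma^-_\alpha$ bounds the error of both thresholds. We control
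it through the quantity
\[
d(t)=\E\bigl|\E[G\,|\,Z+\sqrt t\,G]\bigr|^2=t\,J(Z+\sqrt t\,G)\in[0,n],
\]
where $G\sim\mathcal N(0,I)$ is independent of $Z$, and
$J(Y)=\E|\nabla\log q(Y)|^2$ is the Fisher information of a vector $Y$ with
density $q$. Informally, $d(t)$ counts the directions in which the posterior is
narrower than $\sqrt t$. For a Gaussian with covariance eigenvalues $s_i$ it
equals $\sum_it/(t+s_i)$.

\begin{theorem}\label{thm:error}
In the setting of Theorem \ref{thm:main},
\[
\E(\gamma^+_\alpha-\gamma^-_\alpha)_+\le
N\Bigl\{7\eps n+\frac{11\,d(8h)+7\varrho^2/T}{\eps}+33\sqrt n\Bigr\}
+u_\alpha+l_\alpha .
\]
\end{theorem}

\begin{proof}
We first bound $\E S$. Taking expectations in \eqref{eq:key} with $\theta=1$
gives
\begin{equation}\label{eq:upperGamma}
\E\Gamma+\E Q\le\E S+\frac{D^2}{2T}.
\end{equation}
In the same coupling put $Y_k=Z_{k-1}+2\eta_k$ and $m_k=\E[Z_{k-1}|Y_k]$.
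Jensen's inequality gives $\E g(m_k)\le\E g(Z_{k-1})$. Since $2\eta_k$ has
covariance $8hI$, we have $\E|m_k-Y_k|^2=8h\,d(8h)$. Apply \eqref{eq:subgrad}
with $z=m_k$. It shows that the $k$th summand in the definition of $\Gamma$ has
expectation at least
\begin{align*}
\E\ip{\rho_k}{m_k-Z_{k-1}}
&=2\E\ip{\rho_k}{\eta_k}+\E\ip{\rho_k}{m_k-Y_k}\\
&\ge2\E\ip{\rho_k}{\eta_k}-\tfrac12\E|\rho_k|^2-4h\,d(8h).
\end{align*}
Thus $\E\Gamma+\E Q\ge2\E S-4d(8h)$. Comparing with \eqref{eq:upperGamma} yields
$\E S\le4d(8h)+D^2/(2T)$.

Next we bound the negative part of $S$. The map $I-\prox_{hg}$ is monotone and
$1$-Lipschitz. By monotonicity, $\ip{\rho_k}{\eta_k}$ has non-negative
conditional mean given $\eta_1,\dots,\eta_{k-1}$. Its gradient with respect to
$\eta_k$ has norm at most $|\rho_k|+|\eta_k|$. By the Gaussian Poincar\'e
inequality its expected conditional variance is at most
$4h\,\E(|\rho_k|^2+|\eta_k|^2)$. Subtracting the conditional means and using
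Lemma \ref{lem:moments}, we see that $S\ge S'$ for a centred variable $S'$ with
\[
\E S'^2\le16nhT/T^2\le16n\eps^2 .
\]
The positive and negative parts of a centred variable each have mean at most
half its $L^2$ norm. Hence
\begin{equation}\label{eq:Splus}
\E S_+\le4d(8h)+\frac{D^2}{2T}+2\eps\sqrt n .
\end{equation}

We also have $B_+\le\varrho^2/(2T)$, $\E b_+\le D^2/(2T)$, $W\ge0$,
$\E W\le\varrho\sqrt n$ and $2-\eps\ge3/2$. For either sign, define the
non-negative variable
\[
V^\pm=(\pm(A-\cE))_++\Delta+11\sqrt n+3W/\sqrt T .
\]
By \eqref{eq:twosided}, \eqref{eq:Splus} and $D^2\le\frac98\varrho^2$,
\begin{align*}
\E V^\pm&\le\frac2{3\eps}\Bigl\{2n\eps^2+2\E S_++\frac{D^2+\varrho^2}{2T}\Bigr\}
+\frac\omega2+11\sqrt n+3\varrho\sqrt{n/T}\\
&\le\frac43\eps n+\frac{16\,d(8h)}{3\eps}+\frac{35\varrho^2}{24\eps T}
+\frac{33}2\sqrt n+\frac72\varrho\sqrt{n/T}.
\end{align*}
The last term is at most $\frac74\{\eps n+\varrho^2/(\eps T)\}$. The theorem
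follows because
$\gamma^+_\alpha-\gamma^-_\alpha\le\sum_j(V_j^++V_j^-)+u_\alpha+l_\alpha$.
\end{proof}

We now turn this into a count of optimisation problems. Let $\Sigma$ be the
posterior covariance matrix, and let $C$ denote absolute constants.

\begin{corollary}\label{cor:rates}
Suppose that $\varrho\le R\sqrt n$. Choose $h$ with $d(8h)\le\eps^2n$, and let
$K=\lceil\eps^{-2}\max(1,R^2/h)\rceil$. Then
\begin{equation}\label{eq:gap}
\E(\gamma^+_\alpha-\gamma^-_\alpha)_+\le
N(25\,\eps n+33\sqrt n)+u_\alpha+l_\alpha .
\end{equation}
Such an $h$ exists for every log-concave posterior. In particular,
$\eps=1/(2\sqrt n)$ gives an expected gap of $O(\sqrt n)$, with a constant that
depends only on $\alpha$ and $\delta$.

Moreover, let $r>0$ and $\kappa=\max(1,R/r)$. Under each condition below, $h$
can be chosen from $(r,R,\eps)$ so that $K$ obeys the stated bound, which does
not involve $n$.
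\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
(a) & $g$ is finite on $\R^n$ and $\E|\nabla g(Z)|^2\le n/r^2$
    & $K\le C\kappa^2\eps^{-4}$\\
(b) & $\sum_{i=1}^n\int_{\R^{n-1}}\sup_{x_i}p(x)\dd x_{-i}\le n/r$
    & $K\le C\kappa^2\eps^{-6}$\\
(c) & $\tr\Sigma^{-1}\le n/r^2$ & $K\le C\kappa^2\eps^{-8}$\\
(d) & $\det\Sigma\ge r^{2n}$ & $K\le(C\kappa)^{2/\eps^2}$
\end{tabular}
\end{center}
\end{corollary}

Cases (c) and (d) put no regularity condition on $g$ or on its domain. Each uses
an external result, which is needed nowhere else in the paper. Write $H$ for
differential entropy.
\begin{itemize}
\item Case (d) uses the slicing theorem of Klartag and Lehec
\cite[equations (3) and (6)]{KL}: $H(Z)\ge\frac12\log\det\Sigma-Cn$.
\item Case (c) uses a recent preprint of Brazitikos \cite[Theorem 5.1]{Braz},
combined, as it is there, with the dimension-free Poincar\'e inequality of
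Bizeul, Klartag and Lehec. For every isotropic log-concave vector $Z'$ there is
a log-concave vector $U'$ with Fisher information matrix at most $CI$ such that
$\E f(U')\le\E f(Z')$ for all convex $f$.
\end{itemize}

\begin{proof}
We have $\varrho^2/T\le\eps^2n$, so \eqref{eq:gap} follows from Theorem
\ref{thm:error}. Every log-concave density satisfies (b) for some $r>0$, because
it decays exponentially. The remaining claims therefore follow once we show
that, in the four cases respectively, $d(t)/n$ is at most
\[
\frac t{r^2},\qquad\frac{\sqrt{2\pi t}}r,\qquad
C\Bigl(\frac t{r^2}\Bigr)^{1/3},\qquad
\frac{2\log(C\kappa)}{\log(R^2/t)}\quad(t<R^2).
\]

We use some standard facts about the heat flow (see \cite{BGL,KL}). Adding an
independent vector cannot decrease $H$ or increase $J$. Let $Y_t=Z+\sqrt t\,G$
have density $e^{-\psi_t}$. Then $0\preceq\nabla^2\psi_t\preceq I/t$ and
$J(Y_t)=\E\tr\nabla^2\psi_t(Y_t)$, and
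\[
\frac{\mathrm d}{\mathrm dt}H(Y_t)=\frac12J(Y_t),\qquad
\frac{\mathrm d}{\mathrm dt}J(Y_t)=-\E\tr\{(\nabla^2\psi_t(Y_t))^2\}
\ge-\frac{J(Y_t)}t .
\]
The first of these is de Bruijn's identity. The second shows that $d$ is
non-decreasing.

(a) We have $d(t)\le tJ(Z)=t\,\E|\nabla g(Z)|^2$.

(b) Let $n=1$ first. The bound $\psi_t''\le1/t$ implies
$\psi_t\ge\min\psi_t+t\psi_t'^2/2$, and $e^{-\min\psi_t}\le\sup p$. Substituting
$u=\psi_t'(x)$, we obtain
\[
d(t)=t\int\psi_t''e^{-\psi_t}\le t\,(\sup p)\int_\R e^{-tu^2/2}\dd u
=\sqrt{2\pi t}\,\sup p .
\]
For general $n$, the second moment of $\E[G_i|Y_t]$ can only increase if we also
condition on all the other coordinates of $Z$ and $G$. Apply the
one-dimensional bound to the conditional density of the $i$th coordinate of
$Z$, which is log-concave. Then take expectations and sum over $i$.

(c) An affine image of $U'$ is a vector $U$, which we take independent of
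$(Z,G)$, with $\E g(U)\le\cE$ and $J(U)\le C\tr\Sigma^{-1}$. For $s>0$, Gibbs'
inequality with the density of $(1+s)Z$, followed by convexity, gives
\[
H(Z+sU)\le n\log(1+s)+\log\!\int e^{-g}+\E g\Bigl(\frac{Z+sU}{1+s}\Bigr)
\le ns+H(Z).
\]
Since $J(Y_t)$ is non-increasing, de Bruijn's identity for $Z$ and then for
$Z+sU$ yields
\[
d(t)\le2\{H(Y_t)-H(Z)\}\le2\{H(Y_t+sU)-H(Z)\}\le2ns+tJ(U)/s^2 .
\]
Take $s=(t/r^2)^{1/3}$.

(d) Since $\tr\Sigma\le D^2\le\frac98R^2n$, comparison with a Gaussian gives
$H(Y_{R^2})\le n\log(CR)$. By the monotonicity of $d$ and the slicing theorem,
\[
d(t)\log\frac{R^2}t\le\int_t^{R^2}J(Y_s)\dd s\le2\{H(Y_{R^2})-H(Z)\}
\le2n\log(C\kappa).\qedhere
\]
\end{proof}

\subsection{Necessity of randomisation}

Unlike \eqref{eq:pereyra}, Theorem \ref{thm:main} is a probabilistic guarantee.
We show that it has no efficient deterministic counterpart. Consider procedures
that are given $\hat x$ and $g(\hat x)$, and otherwise access $g$ through
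adaptively chosen queries. A query specifies a vector $v$ and asks for one of
the following: the value and a subgradient of $g$ at $v$; the point
$\prox_{hg}(v)$ for a chosen $h>0$; or the number
$\max\{\ip vx:g(x)\le g(\hat x)+\ell\}$ for a chosen $\ell>0$. With the pilot
region \eqref{eq:pilot}, our method uses only such queries.

For $a\in(0,\frac12)$, let $\mathcal G_a$ be the class of convex functions on
$\R^n$ with
\[
a(1-a)|x|^2\le g(x)\le|x|^2/2 .
\]

\begin{theorem}\label{thm:det}
Fix $\alpha\in(0,1)$ and $a\in(0,\frac12)$, and let $n$ be sufficiently large in
terms of them. Suppose that a deterministic procedure makes at most
$\exp\{a(1-a)n/2\}$ queries and returns bounds
$\gamma^-\le\gamma_\alpha\le\gamma^+$ for every $g\in\mathcal G_a$. Then on
$g_0(x)=|x|^2/2$, for which $\gamma_\alpha=n/2+O(\sqrt n)$, it returns
\[
\gamma^+\ge(1-a)n-n^{2/3}\qquad\text{and}\qquad\gamma^-\le an+n^{2/3}.
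\]
\end{theorem}

\begin{proof}
The argument follows the idea of the lower bounds for deterministic volume
computation \cite{Elekes,BF}. Run the procedure on $g_0$, and let
$v_1,\dots,v_m$ be its non-zero query vectors, rescaled to unit length. Let
$s\in\{a,1-a\}$, $\tau=2a(1-a)$ and $\lambda=\sqrt{2(1-s)n}$. Define
\[
g_s(x)=\max\Bigl\{\lambda|x|-\frac{\lambda^2}2,\ \frac\tau2|x|^2,\
\frac12\ip{v_1}x^2,\dots,\frac12\ip{v_m}x^2\Bigr\}.
\]
Then $g_s\in\mathcal G_a$, and $g_s=g_0$ at the origin and on the lines
$\R v_i$. At any such point $x$, a subgradient of $g_s$ is also a subgradient of
$g_0$, because $g_s\le g_0$. Hence $\partial g_s(x)=\{x\}$. For $g_0$, the
proximal point $v/(1+h)$ and the maximiser $\sqrt{2\ell}\,v/|v|$ lie on the line
through the query vector, so they satisfy the optimality conditions for $g_s$
too. The procedure therefore receives the same answers, and returns the same
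bounds, on $g_s$ as on $g_0$.

Let $\nu$ have density proportional to $e^{-\lambda|x|}$. Under $\nu$ the
variable $\lambda|x|$ has a gamma law with mean and variance $n$, and $x/|x|$ is
uniform on the sphere. Consider
\[
\Omega=\bigl\{x:\ \bigl|\lambda|x|-n\bigr|\le n^{2/3},\quad
\ip{v_i}x^2\le\tau|x|^2\text{ for all }i\bigr\}.
\]
Chebyshev's inequality and the standard bound on spherical caps give
\[
\nu(\Omega^c)\le n^{-1/3}+2me^{-\tau n/2}\le n^{-1/3}+2e^{-a(1-a)n/2}.
\]
On $\Omega$ the first entry of the maximum is within $n^{2/3}$ of $sn$, and the
others are at most $\tau|x|^2/2=(1+o(1))sn/2$. For large $n$, then,
$g_s=\lambda|x|-\lambda^2/2$ on $\Omega$, while
$g_s\ge\lambda|x|-\lambda^2/2$ everywhere. So the posterior associated with
$g_s$ gives $\Omega$ mass at least $\nu(\Omega)>\max(\alpha,1-\alpha)$, and its
HPD threshold lies within $n^{2/3}$ of $sn$. The two values of $s$ give the two
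claims.
\end{proof}

Since $a$ is arbitrary, any deterministic outer bound that is valid for all
log-concave posteriors and uses $e^{o(n)}$ queries has a threshold of at least
$n-o(n)$ on the standard Gaussian.

By contrast, the randomised method handles $\mathcal G_a$ with a number of
queries independent of $n$. For $g\in\mathcal G_a$, convexity and the two
quadratic bounds give $|\nabla g(x)|\le2|x|$ almost everywhere. Also
$a(1-a)\E|Z|^2\le\cE\le n$, and the pilot region \eqref{eq:pilot} has
$a(1-a)\varrho^2\le7n$. Hence Corollary \ref{cor:rates}(a) applies with
$\kappa=\sqrt{28}/\{a(1-a)\}$.

\subsection{Connections with other Bayesian computation approaches}

The iteration \eqref{eq:chain} is not new. It appears, with its two half-steps
in the opposite order, in \cite{Pereyra2016}. The use of convexity inequalities
and telescoping squared distances to analyse Langevin schemes comes from Bernton
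\cite{Bernton2018} and from Durmus, Majewski and Miasojedow \cite{DMM}; see also
\cite{Salim,Ehrhardt,Benko}. When $g$ is the sum of a smooth and a Lipschitz
function with known constants, the relative entropy bounds of \cite{DMM} can be
combined with \cite{FMW} to bound the bias in estimating $\cE$. The rate in
Corollary \ref{cor:rates}(a) is what one would expect from that route. What we
add is the comparison at two speeds, \eqref{eq:key}. It bounds the error in
$\cE$ by observable quantities, for every convex $g$, without first bounding a
distance between the law of the iterates and $\mu$.

Accurate samplers give another route to $\gamma_\alpha$. For general or
constrained log-concave laws, the guarantees of Lehec \cite{Lehec} and of Kook
and Vempala \cite{KV} involve a number of steps that is polynomial in $n$. For
smooth potentials with Hessian between $I$ and $2I$, a subpolynomial number of
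gradient queries suffices \cite{OpenAI}. These methods solve a harder problem
with cheaper queries, so the counts are not directly comparable with ours. Their
guarantees rest on a priori bounds on the geometry or regularity of the target.
In Theorem \ref{thm:main} such bounds affect only the size of the gap.

Computable measures of sampling bias have been built from Stein's method
\cite{GM} and from couplings \cite{BiswasMackey}. They control the means of
smooth or Lipschitz test functions, and $g$ need be neither. The coupling bounds
also simulate a second chain that targets $\mu$ exactly, whereas our stationary
process appears only in the proofs.

\section{Examples}\label{sec:examples}

We give two analytical illustrations. No numerical experiments are reported.

\subsection{Tomography and deconvolution with bounded intensities}

Consider
\[
g(x)=\frac{|y-\Phi x|^2}{2\sigma^2}+\phi(x)\quad\text{for }x\in[0,1]^n,
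\qquad g(x)=+\infty\quad\text{otherwise}.
\]
Here $\Phi$ is a linear operator of any rank, and $\phi\ge0$ is convex and
$\Lambda$-Lipschitz in each coordinate. This covers the two imaging models of
\cite{Pereyra2017} once the pixel range is imposed. For an $\ell_1$ penalty with
weight $\lambda$ we have $\Lambda=\lambda$, and for total variation
$\Lambda=(2+\sqrt2)\lambda$.

Take $\cP=[0,1]^n$, so that $R=1$ and both $B$ and $W$ have closed forms. An
absolutely continuous probability density $f$ on $[0,1]$ satisfies
$\sup f\le1+\int|f'|$. Applying this to the conditional densities bounds the sum
in Corollary \ref{cor:rates}(b) by
\[
n+\sum_i\E|\partial_ig(Z)|\le
n+n\Lambda+\frac{\sqrt n\,\|\Phi\|}{\sigma^2}\,\E|y-\Phi Z|,
\]
where $\|\Phi\|$ is the operator norm. Since
$\E|y-\Phi Z|^2\le2\sigma^2\cE\le2\sigma^2(g(\hat x)+n)$, we may take
\[
\kappa=\frac1r=1+\Lambda+\frac{\|\Phi\|}\sigma\sqrt{2+\frac{2g(\hat x)}n}\,.
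\]
This number is known once the MAP problem has been solved. Thus
$O(\kappa^2\eps^{-6})$ proximal problems per run give \eqref{eq:gap}. The image
size enters only through the objective value per pixel.

\subsection{Generalised Gaussian posteriors}

Let $g(x)=\sum_i|x_i|^q$ with $q\ge1$. By \cite[Corollary 3.1]{Pereyra2017}, the
error of the threshold in \eqref{eq:pereyra} is $(1-1/q)n+o(n)$, and hence the
same is true of $g(\hat x)+n+u_\alpha$. The coordinates are independent and
centred, with variance at most $2$ and density at most $1$. The ball of radius
$\sqrt{40n}$ is therefore a pilot region, and Corollary \ref{cor:rates}(b) holds
with $r=1$. A single choice of $h$ and $K=O(\eps^{-6})$ gives \eqref{eq:gap} for
all $q$ and all $n$.

\section{Conclusion}\label{sec:conclusion}

We have replaced the outer bound of \cite{Pereyra2017} by a two-sided enclosure
of the HPD region, valid with probability $1-\delta$ under the same hypothesis.
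The user observes its width, and can reduce the expected width from order $n$ to
order $\sqrt n$ by solving more convex problems. At a fixed accuracy per pixel
and bounded conditioning, the number of problems does not grow with the
dimension. Deterministic methods need exponentially many.

The results have limitations. The constants are conservative, and we do not
claim that the powers of $\eps$ are optimal. We count optimisation problems and
assume that they are solved exactly; the cost of each still depends on $n$.
Finally, the pilot region \eqref{eq:pilot} can be much wider than the bulk of
the posterior. For the standard Laplace law its radius is of order $n$, so our
dimension-free count needs a second-moment bound there, although validity does
not. It would be useful to certify such a bound from the runs themselves, and to
extend \eqref{eq:key} to inexact proximal steps.

\end{document}
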